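\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}

\title{Optimality of Affine Constraints in High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be gained in linear regression from knowing $q$ continuous functions of the $p$ coefficients. Linear functions leave a regression in $p-q$ dimensions. We prove that no continuous functions do better in the minimax sense, even if they are designed for the sample size and noise level at hand. When $(p-q)/n$ converges, we find the exact limit of the best achievable risk, for every aspect ratio and signal strength and for designs with independent entries. Ridge regression under any $q$ independent affine constraints attains it. For a fixed design, the sharp bound $\sigma^2(p-q)$ holds at every sample size, also in nonlinear regression. No single prior can give these lower bounds. We derive them from a dimension descent for Markov kernels and Brouwer's fixed point theorem.
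\end{abstract}

\noindent{\small\textbf{Keywords:} Constrained linear regression; Minimax risk; Nonlinear constraints; Proportional asymptotics; Waist inequality.}

\section{Introduction}
\subsection{Motivation}

External studies often report numerical summaries of a regression vector $\beta\in\R^p$. In the work of Sankaranarayanan, Hrytsenko, Rotter, Sofer and Mukherjee \cite{source}, these are genetic covariances between a metabolic trait and $q$ proteins, and they are linear in $\beta$. Those authors set out to express the resulting statistical gain through the number of constraints. For an isotropic Gaussian design with $p/n\to\alpha<1$ and $q/p\to\gamma$, they show that the minimax risk tends to
\begin{equation}\label{eq:source}
\frac{\sigma^2(1-\gamma)\alpha}{1-(1-\gamma)\alpha}.
\end{equation}
The calculation rests on a basis for the null space of the constraints. Many summaries, however, are nonlinear. Examples are regional genetic variances, genetic correlations and learned embeddings of an effect vector. Is (\ref{eq:source}) the value of $q$ constraints, or could better chosen summaries be worth more?

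There are reasons to expect that they could. In proportional dimension the estimation error does not vanish, so a constraint cannot be replaced by its tangent space. A summary may also oscillate on a scale tuned to the noise. Moreover, if continuous measurements may be chosen adaptively, about $\log_2p$ of them recover $\beta$ to any accuracy \cite{KNU}.

We show that for constraints fixed in advance, only their number matters for the best achievable minimax risk. Our main results are: (i) the exact limit of this risk over all continuous constraints, at every signal strength and also when $p-q>n$; (ii) the optimality of (\ref{eq:source}) among all continuous constraints; (iii) finite sample lower bounds, which are exact for fixed designs; (iv) a trade-off between estimation and prediction in a general constrained model, from which all the lower bounds follow.

\subsection{Literature}

In fixed dimension, smooth constraints act through their linearization \cite{AS}. Without constraints, the exact minimax risk of random design regression is due to Mourtada \cite{Mourtada} over the whole space, and its limit over balls under Gaussian design is due to Dicker \cite{Dicker}. The affine case \cite{source} reduces to the unconstrained one. For convex constraints, Han \cite{Han} finds the exact asymptotic risk of least squares. For more general sets, minimax bounds in terms of local packing numbers hold up to constant factors \cite{PVY}. For a fixed smooth manifold, Butler and Levit \cite{BL} show how curvature enters the risk as the noise vanishes. Each of these results concerns a given set. We know of no earlier sharp risk bound that is uniform over constraints of a given codimension.

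Uniform statements of this kind are known in geometry. By the Borsuk--Ulam theorem, a continuous map from a ball in $\R^p$ to $\R^q$ with $q<p$ has a fiber of full diameter, which is the basis of the theory of nonlinear widths \cite{DHM}. Recent work treats adaptive measurements \cite{KNU} and deterministic measurement noise \cite{KNPU}. Gromov's waist inequality \cite{Gromov} gives a fiber whose neighborhoods have at least the Gaussian measure of those of a linear subspace of codimension $q$. Our results are analogues in which the size of a fiber is its minimax risk. Diameter and volume do not determine that risk, since a large set of well separated points is easy to estimate over.

Our descent is inspired by the argument of Schoen and Yau \cite{SY} for scalar curvature, with a monotone iteration in place of their minimal hypersurfaces. The stretching of the constraint coordinates in Appendix \ref{app:trade} is borrowed from the same subject \cite{GL}, and the Gaussian predictor used there is that of \cite{LB}. To pass from a location model to regression, we adapt cavity and Hamilton--Jacobi arguments for replica formulas \cite{RP,BM,Mourrat,CMX}. We prove the version we need, because our priors have no product structure.

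\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\KL$ is the Kullback--Leibler divergence. For a Markov kernel $K$ and a function $g$, we put $Kg(u)=\int g(u')K(u,du')$. Sample spaces are standard Borel. In asymptotic statements, $C$ is a constant that does not depend on $n$.

\subsection{Organization}

Section \ref{s:setup} defines the problem and Section \ref{s:methods} describes the procedures involved. The results are stated in Section \ref{s:theory} and discussed in Section \ref{s:discuss}. Appendix \ref{app} contains all proofs.

\section{Setup}\label{s:setup}

We observe $n$ independent pairs $(y_i,X_i)\in\R\times\R^p$ and a vector $c\in\R^q$, where $0\le q<p$ and
\begin{equation}\label{eq:model}
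y_i=X_i^T\beta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2)\text{ independent of }X_i,\qquad F(\beta)=c.
\end{equation}
The $X_i$ are identically distributed with $\E X_iX_i^T=\Sigma\succ0$. The \emph{constraint map} $F:\R^p\to\R^q$ is known and continuous, and we call $F^{-1}(c)$ a \emph{fiber}. Affine constraints correspond to $F(\beta)=A\beta$.

For a signal strength $B\in(0,\infty]$, the minimax risk given the value of $F$ is
\[
\mathcal R_n(F,B)=\sup_c\ \inf_{\hat\beta}\ \sup_{F(\beta)=c,\ \|\beta\|_\Sigma\le B}\E_\beta\|\hat\beta-\beta\|_\Sigma^2 .
\]
The estimator may use $c$, $F$, $B$, $\sigma$ and the law of the design. The loss is the excess prediction error. It is the squared error of \cite{source} when $\Sigma=I_p$.

We study the infimum of $\mathcal R_n(F,B)$ over $F$. The usual route to a lower bound, through one least favorable prior, is not available. Given any prior on the ball, cover all but $\delta$ of its mass by finitely many disjoint compact sets of diameter at most $\delta$. One smooth scalar constraint can take a different constant value on each set, and the Bayes risk is then at most $\delta^2+4B^2\delta$. (Remark 5 of \cite{KNU} uses the same construction.) A proof must therefore locate the difficult fiber separately for each $F$.

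\section{Methods}\label{s:methods}
\subsection{Estimation under Affine Constraints}

For a matrix $A$ of rank $q$ and a penalty $a\ge0$, define the \emph{constrained ridge estimator}
\[
\tilde\beta_a=\mathop{\arg\min}_{A\beta=c}\Big\{\frac1n\sum_{i=1}^n(y_i-X_i^T\beta)^2+a\|\beta\|_\Sigma^2\Big\}.
\]
For $a=0$ this is the constrained least squares (CLS) estimator studied in \cite{source}. These estimators supply all our upper bounds.

\subsection{Estimation and Prediction in a General Model}\label{s:proc}

For the lower bounds, consider i.i.d.\ observations $O_1,O_2,\ldots$ from a model $(P_\theta)$, and fix a \emph{base size} $m\ge1$. A \emph{procedure of length} $N>m$ consists of an estimator $\hat\theta(O_1,\ldots,O_N)$ and a predictive distribution $\hat P(\cdot\mid O_1,\ldots,O_m)$ for $(O_{m+1},\ldots,O_N)$. Its two risks are
\[
\MSE(\theta)=\E_\theta\|\hat\theta-\theta\|^2,\qquad
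\PR(\theta)=\E_\theta\,\KL\big(P_\theta^{\otimes(N-m)}\,\|\,\hat P\big).
\]
The \emph{Bayes procedure} for a prior uses the posterior mean and the posterior predictive distribution.

We will show that on some fiber the two risks cannot both be small. We will also show that a regression estimator which beats the affine risk would make both small in the Gaussian location model.

\section{Properties of Estimators}\label{s:theory}

The asymptotic results use two assumptions.

\begin{assumption}[Dimensionality]\label{as:dim}
As $n\to\infty$, $(p-q)/n\to\kappa\in(0,\infty)$ and $\log p=o(n)$. The numbers $\sigma$ and $B$ are fixed.
\end{assumption}

\begin{assumption}[Random Design]\label{as:rd}
The entries of $\Sigma^{-1/2}X_i$ are independent, with mean zero, variance one and fourth moments at most $C$.
\end{assumption}

\textbf{Remark:} In the regime of (\ref{eq:source}), $\kappa=(1-\gamma)\alpha$. Assumption \ref{as:dim} also allows $p$ and $q$ to be far larger than $n$. Nothing is assumed about the spectrum of $\Sigma$, or about $F$ beyond continuity.

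\subsection{Proportional Dimension}

For $B<\infty$, let $r_*=r_*(\kappa,B)$ be the unique positive solution of
\begin{equation}\label{eq:rstar}
\frac1{r_*}=\frac1{B^2}+\frac1{\kappa(\sigma^2+r_*)} .
\end{equation}

\begin{theorem}\label{thm:main}
In model (\ref{eq:model}), let Assumptions \ref{as:dim} and \ref{as:rd} hold and let $B<\infty$.
\begin{itemize}
\item[(a)] For every sequence of continuous maps $F_n:\R^p\to\R^q$,
\[
\liminf_{n\to\infty}\mathcal R_n(F_n,B)\ge r_* .
\]
\item[(b)] For every sequence of linear maps $F_n$ of rank $q$, we have $\mathcal R_n(F_n,B)\to r_*$. The limit is attained by $\tilde\beta_a$ with $a=\kappa\sigma^2/B^2$.
\end{itemize}
\end{theorem}

\textbf{Remark:} Part (a) is the main result. The number $r_*$ is Dicker's risk \cite{Dicker} at aspect ratio $\kappa$, and the upper bound in (b) is a standard resolvent calculation. Solving (\ref{eq:rstar}) for $\kappa$ shows that, to first order, a risk $r<B^2$ can be guaranteed exactly when
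\[
p-q\le n\,\frac{rB^2}{(B^2-r)(\sigma^2+r)} .
\]

Letting $B$ grow answers the question in the introduction.

\begin{corollary}\label{cor}
Under Assumption \ref{as:dim} and $X_i\sim\mathcal N(0,\Sigma)$,
\[
\lim_{n\to\infty}\ \inf_{F\text{ continuous}}\mathcal R_n(F,\infty)=
\begin{cases}\dfrac{\sigma^2\kappa}{1-\kappa},&\kappa<1,\\[2mm]\infty,&\kappa\ge1.\end{cases}
\]
For $\kappa<1$, CLS under any affine constraints of rank $q$ attains the limit. The lower bound holds for all designs satisfying Assumption \ref{as:rd}.
\end{corollary}

\subsection{Finite Samples}

The next result uses neither assumption.

\begin{theorem}\label{thm:finite}
Let $F:\R^p\to\R^q$ be continuous.
\begin{itemize}
\item[(a)] Let $y\sim\mathcal N(\mu(\beta),\sigma^2I_n)$, where $\mu:\R^p\to\R^n$ is continuous and $\|\mu(\beta)-\mu(\beta')\|\ge c_0\|\beta-\beta'\|$ for some $c_0>0$ and all $\beta,\beta'$. Then
\[
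\sup_c\ \inf_{\hat\mu}\ \sup_{F(\beta)=c}\E_\beta\|\hat\mu-\mu(\beta)\|^2\ge\sigma^2(p-q).
\]
\item[(b)] In model (\ref{eq:model}), for every $n$ and every law of the design,
\[
\mathcal R_n(F,\infty)\ge\sigma^2\big\{(1+1/n)^{p-q}-1\big\}.
\]
\end{itemize}
\end{theorem}

\textbf{Remark:} Part (a) covers $\mu(\beta)=X\beta$ for any fixed design of rank $p$. There CLS has risk exactly $\sigma^2(p-q)$, so affine constraints are optimal at every sample size.

\subsection{General Models}

Let $\Theta=\{\theta\in\R^p:\|\theta\|\le B\}$ with $B<\infty$, and return to the setting of Section \ref{s:proc}.

\begin{assumption}[Continuity]\label{as:cont}
The map $\theta\mapsto P_\theta$ is continuous on $\Theta$ in total variation. For some law $P_*$, the function $\theta\mapsto\KL(P_\theta\|P_*)$ is finite and continuous.
\end{assumption}

\begin{theorem}\label{thm:trade}
Let Assumption \ref{as:cont} hold and let $F:\Theta\to\R^q$ be continuous, with $q<p$. For $j=1,\ldots,M$, fix an integer $N_j>m$ and a number $e_j\in(0,1)$, and put
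\[
\omega_j=1-\frac m{N_j},\qquad \lambda_j=(1-\omega_j+\omega_je_j)^{-1/2},\qquad
D_j=(p-q)\log\lambda_j-\log\frac{400Mp^3}{\sqrt{e_j}} .
\]
Then some fiber of $F$ has the following property. For any procedures of lengths $N_1,\ldots,N_M$, the fiber contains a point $\theta$ at which no $j$ satisfies both
\begin{equation}\label{eq:good}
\MSE_j(\theta)<e_jB^2\qquad\text{and}\qquad\PR_j(\theta)<D_j .
\end{equation}
\end{theorem}

\textbf{Remark:} One point defeats all $M$ procedures, at a cost of only $\log M$. Theorem \ref{thm:main} needs this, because different parts of a fiber can correspond to different effective sample sizes.

\section{Discussion}\label{s:discuss}

We have shown that $q$ continuous constraints remove at most $q$ dimensions from a regression problem, with the exact constant. This covers genetic correlations, although they are undefined at $\beta=0$: any $q$ of them are determined by $q$ genetic covariances and the genetic variance, which are $q+1$ continuous summaries.

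The results concern the worst reported value $c$. Particular fibers can be much easier, as $F(\beta)=\|\beta\|$ and $c=0$ show. Continuity cannot be dropped, since one discontinuous summary can encode $\beta$. The constraints also cannot be allowed to be adaptive or randomized \cite{KNU}. We have not determined the best constraints for unweighted squared error under a general $\Sigma$, or under a known non-Gaussian error law.

\begin{thebibliography}{99}\small
\bibitem{AS} J. Aitchison and S. D. Silvey. Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 1958.
\bibitem{BM} J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.
\bibitem{BL} L. T. Butler and B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540.
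\bibitem{CMX} H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5, 2022.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem{DF} P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 1984.
\bibitem{Dicker} L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22, 2016.
\bibitem{Gromov} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{GL} M. Gromov and H. B. Lawson. The classification of simply connected manifolds of positive scalar curvature. \emph{Ann. of Math.} 111, 1980.
\bibitem{Han} Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. \emph{Ann. Statist.} 51, 2023.
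\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{KNPU} D. Krieg, E. Novak, L. Plaskota and M. Ullrich. Noisy nonlinear information and entropy numbers. arXiv:2510.23213.
\bibitem{KNU} D. Krieg, E. Novak and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
\bibitem{LB} F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. \emph{IEEE Trans. Inform. Theory} 50, 2004.
\bibitem{Mourrat} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4, 2021.
\bibitem{Mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{PVY} Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. \emph{Inf. Inference} 6, 2017.
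\bibitem{RP} G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{source} M. Sankaranarayanan, Y. Hrytsenko, J. I. Rotter, T. Sofer and R. Mukherjee. Asymptotic inference for constrained regression. arXiv:2512.12953.
\bibitem{SY} R. Schoen and S.-T. Yau. On the structure of manifolds with positive scalar curvature. \emph{Manuscripta Math.} 28, 1979.
\end{thebibliography}

\appendix
\section{Proof of Results}\label{app}

We prove Theorem \ref{thm:trade} first, since the other lower bounds depend on it.

\subsection{Proof of Theorem \ref{thm:trade}}\label{app:trade}

Suppose the theorem fails. We reach a contradiction in three stages:
\begin{itemize}
\item We glue the procedures for different fibers into one predictive kernel, at a cost of about $q\log\lambda_j$.
\item We modify this kernel $p$ times, once for each coordinate.
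\item We find a point at which the modifications save more than the entire risk.
\end{itemize}

The second stage uses the following lemma. Let $(Q_\theta)_{\theta\in\Theta}$ be laws on a space $\mathcal U$, continuous in total variation. Let $T$ be a Markov kernel from a space $\mathcal U'$ to $\mathcal U$. Call a law $P$ on $\mathcal U'$ a \emph{lift} of $Q_\theta$ if drawing $U'\sim P$ and then $U\sim T(U',\cdot)$ gives $U\sim Q_\theta$. For a Markov kernel $K$ from $\mathcal U$ to $\mathcal U'$, set
\[
\mathcal D_P(K)=\KL\big(P(du')T(u',du)\,\big\|\,Q_\theta(du)K(u,du')\big)\ge0 .
\]

\begin{lemma}\label{lem:descent}
Let $\lambda\ge1$ and $b$ be bounded measurable functions on $\mathcal U'$, and let $0<\eta\le1/2$. For every $K$ there are a kernel $K'$ and a function $v$ on $\mathcal U$, with $|v|\le\sqrt{2\log(1/\eta)}$, such that for every $\theta$ and every lift $P$ of $Q_\theta$,
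\[
\mathcal D_P(K')\le\mathcal D_P(K)-\E_P\log\lambda-\tfrac12\E_{Q_\theta}v^2+\tfrac12\E_P\big[\lambda^2(Tv+b)^2\big]+2\eta .
\]
\end{lemma}

\paragraph{Reduction to finitely many procedures.}
Rescale so that $B=1$. By supposition, for every $c\in\R^q$ there are $M$ procedures such that each point of $F^{-1}(c)$ satisfies (\ref{eq:good}) for some $j$.

Project each estimator onto $\Theta$. This does not increase $\MSE_j$ and makes it continuous. Replace each predictive distribution by its average with $P_*^{\otimes(N_j-m)}$. This increases $\PR_j$ by at most $\log2$. The absolutely continuous part of the new predictor has a density $g\ge1/2$ with respect to $P_*^{\otimes(N_j-m)}$, and
\[
\PR_j(\theta)=(N_j-m)\KL(P_\theta\|P_*)-\E_\theta\log g .
\]
Since $\log g$ is bounded below, $\PR_j$ is upper semicontinuous.

Let $E_c$ be the set of $\theta\in\Theta$ at which none of the modified procedures for $c$ satisfies
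\begin{equation}\label{eq:good2}
\MSE_j(\theta)<e_j,\qquad \PR_j(\theta)<D_j+\log2 .
\end{equation}
Then $E_c$ is compact and $c\notin F(E_c)$. The open sets $\R^q\setminus F(E_c)$ cover $\R^q$ and have compact complements, so finitely many of them cover it. Since $\R^q$ has covering dimension $q$, there is a continuous partition of unity $\chi_1,\ldots,\chi_L$ with at most $q+1\le p$ terms nonzero at any point, such that each $\chi_l$ vanishes on some $F(E_{c_l})$.

Index the procedures for $c_l$ by $(j,l)$, and write $\hat\theta_{jl}$ for their estimators. We have shown:
\begin{equation}\label{eq:choice}
\text{for every $\theta\in\Theta$, some $(j,l)$ satisfies (\ref{eq:good2}) and $\chi_l(F(\theta))\ge1/p$.}
\end{equation}

\paragraph{Construction of one kernel.}
Let $\Lambda$ be large. Let $Q_\theta$ be the law of $U=(O_1,\ldots,O_m,W)$, where $W\sim\mathcal N(\Lambda F(\theta),I_q)$ is independent of the $O_i$. Let $\mathcal T_j$ be the set of multiples of $\sqrt{e_j}/(5p)$ in $[0,2p]$, so that $|\mathcal T_j|\le11p^2/\sqrt{e_j}$.

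A point of $\mathcal U'$ consists of a \emph{label} $(j,l,\tau)$ with $\tau\in\mathcal T_j$, a list of $N_j$ observations, and a vector $W'\in\R^q$. The kernel $T$ discards the label, selects a uniformly random ordered $m$-tuple of observations without replacement, and adds $\mathcal N(0,(1-\lambda_j^{-2})I_q)$ noise to $W'$. For any $\theta$ and any label, the law
\begin{equation}\label{eq:lift}
P=\delta_{(j,l,\tau)}\otimes P_\theta^{\otimes N_j}\otimes\mathcal N(\Lambda F(\theta),\lambda_j^{-2}I_q)
\end{equation}
is a lift of $Q_\theta$.

Given $U$, the kernel $K$ acts as follows:
\begin{enumerate}
\item It draws $j$ uniformly, $\tau\in\mathcal T_j$ uniformly, and $l$ with probability $\frac12\chi_l(W/\Lambda)+\frac1{2L}$.
\item It draws $N_j-m$ further observations from predictor $(j,l)$ and shuffles all $N_j$ uniformly.
\item It draws $W'\sim\mathcal N(W,(1-\lambda_j^{-2})I_q)$.
\end{enumerate}

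Take $P$ as in (\ref{eq:lift}), with $(j,l)$ as in (\ref{eq:choice}) and any $\tau$. By the chain rule, $\mathcal D_P(K)$ is the sum of three terms.

The label contributes at most $\log(4pM|\mathcal T_j|)$ once $\Lambda$ is large, uniformly in $\theta$, because $W/\Lambda-F(\theta)\to0$ and $\chi_l$ is uniformly continuous on compact sets. Fix such a $\Lambda$.

Under $P$, the list of observations given $U$ is a uniform shuffle of $O_1,\ldots,O_m$ and $N_j-m$ fresh draws from $P_\theta$. By data processing, it contributes at most the predictive risk of procedure $(j,l)$, which is less than $D_j+\log2$.

For $(W,W')$, the two transition densities are equal and cancel. What remains is the entropy of $W$ minus that of $W'$, which is $q\log\lambda_j$. Adding the three terms,
\begin{equation}\label{eq:upper}
\mathcal D_P(K)<p\log\lambda_j+\log\frac{88}{400}<p\log\lambda_j-\frac32 .
\end{equation}

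\paragraph{Descent.}
On the part of $\mathcal U'$ with label $(j,l,\tau)$, define $\lambda=\lambda_j$ and $b=\tau\omega_j\hat\theta_{jl}\in\R^p$. Apply Lemma \ref{lem:descent} $p$ times in succession, starting from $K$, with $\eta=1/(2p)$ and the $i$th coordinate of $b$ at step $i$. Collect the resulting functions into $v:\mathcal U\to\R^p$. Then $\|v\|\le\sqrt{2p\log(2p)}\le2p$. The last kernel has nonnegative risk, so for every $\theta$ and every label,
\begin{equation}\label{eq:lower}
\mathcal D_P(K)\ge p\log\lambda_j+\tfrac12\Big(\E_{Q_\theta}\|v\|^2-\lambda_j^2\,\E_P\|Tv+b\|^2\Big)-1 .
\end{equation}

\paragraph{Choice of the point.}
Let $\Pi$ be the projection onto $\Theta$. By Brouwer's theorem, the continuous map $\theta\mapsto\Pi(\theta-\E_{Q_\theta}v)$ has a fixed point. From now on $\theta$ is that point. It satisfies
\[
\E_{Q_\theta}v=-t\theta,\qquad 0\le t\le2p,\qquad t=0\text{ unless }\|\theta\|=1 .
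\]
Choose $(j,l)$ by (\ref{eq:choice}), and let $\tau$ be the largest element of $\mathcal T_j$ not exceeding $t$. We drop the subscripts $j$ and $l$. By (\ref{eq:good2}) and the triangle inequality in $L^2$,
\begin{equation}\label{eq:tau}
\E\|\tau\hat\theta-t\theta\|^2\le e\Big(t+\frac1{5p}\Big)^2\le e(t^2+1).
\end{equation}

Write $v=-t\theta+v_1+v_2$, where $v_1=\E[v\mid W]-\E v$ and $v_2=v-\E[v\mid W]$. Then
\[
\E\|v\|^2=t^2+\E\|v_1\|^2+\E\|v_2\|^2 .
\]
We use two classical contraction inequalities. First, $W$ and $W'$ are jointly Gaussian with correlation $1/\lambda$ in each coordinate. The Hermite expansion of the centered function $v_1$ gives
\[
\E\|Tv_1\|^2\le\lambda^{-2}\E\|v_1\|^2 .
\]
Second, a U-statistic of order $m$ in $N$ i.i.d.\ observations has variance at most $m/N$ times that of its kernel \cite{Hoeffding}. Apply this to $v_2$ for each fixed value of $W$, and use Jensen's inequality for the noise added to $W'$. This gives
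\[
\E\|Tv_2\|^2\le(1-\omega)\E\|v_2\|^2,\qquad \E[Tv_2\mid W']=0 .
\]

Now decompose
\[
Tv+b=Tv_1+z_1+z_2,\qquad z_1=Tv_2-(1-\omega)t\theta,\qquad z_2=\omega(\tau\hat\theta-t\theta).
\]
The term $Tv_1$ is a centered function of $W'$, while $\E[z_1+z_2\mid W']$ is constant. The two are therefore orthogonal. Since $\lambda^{-2}=(1-\omega)+\omega e$, the Cauchy--Schwarz inequality and (\ref{eq:tau}) give
\[
\lambda^2\E\|z_1+z_2\|^2\le\frac{\E\|z_1\|^2}{1-\omega}+\frac{\E\|z_2\|^2}{\omega e}
\le\E\|v_2\|^2+(1-\omega)t^2+\omega(t^2+1).
\]
Hence $\lambda^2\E\|Tv+b\|^2\le\E\|v\|^2+1$. Then (\ref{eq:lower}) gives $\mathcal D_P(K)\ge p\log\lambda-3/2$, which contradicts (\ref{eq:upper}). \qed

\subsection{One Step of the Descent (Proof of Lemma \ref{lem:descent})}

Let $\Gamma=\Phi^{-1}(1-\eta/2)\le\sqrt{2\log(1/\eta)}$. For a bounded measurable $g$ on $\mathcal U$, define
\[
Sg=\Phi^{-1}\Big(\frac\eta2+(1-\eta)\,K\big[\Phi(\lambda(Tg+b))\big]\Big),
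\]
so that $|Sg|\le\Gamma$. Put $v_0=-\Gamma-1$ and $v_1=Sv_0$, interpolate linearly for $0\le t\le1$, and set $v_{t+1}=Sv_t$ for $t\ge0$. Let $h_t=\lambda(Tv_t+b)$.

The map $S$ is continuously differentiable in the supremum norm, so $t\mapsto v_t$ is continuously differentiable on each interval between consecutive integers. Differentiating gives
\begin{equation}\label{eq:lin}
\dot h_t=\lambda T\dot v_t,\qquad \phi(v_{t+1})\dot v_{t+1}=(1-\eta)Kw_t,\qquad\text{where } w_t=\phi(h_t)\dot h_t .
\end{equation}
We have $\dot v_t\ge1$ on $[0,1]$. By induction, $\dot v_t$ and $w_t$ lie between positive constants on each bounded time interval. In particular $v_t$ increases to a limit $v$ with $|v|\le\Gamma$. Put $h=\lambda(Tv+b)$.

Define the tilted kernels $K_t(u,du')=K(u,du')\,w_t(u')/Kw_t(u)$. Fix a lift $P$ of $Q_\theta$, and let $G(t)=\E_{Q_\theta}\log\dot v_t$. Jensen's inequality gives $\log T\dot v_t\ge T\log\dot v_t$, so $\E_P\log\dot h_t\ge\E_P\log\lambda+G(t)$. By (\ref{eq:lin}),
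\begin{align}
\mathcal D_P(K_t)&=\mathcal D_P(K)-\E_P\log w_t+\E_{Q_\theta}\log Kw_t\notag\\
&\le\mathcal D_P(K)-\E_P\log\lambda-\tfrac12\E_{Q_\theta}v_{t+1}^2+\tfrac12\E_Ph_t^2-\log(1-\eta)+G(t+1)-G(t).\label{eq:step}
\end{align}

Replacing $v_{t+1}$ and $h_t$ by $v$ and $h$ changes the right side by at most a constant times $\E_{Q_\theta}(v-v_t)$. The constant depends only on $\Gamma$ and the bounds on $\lambda$ and $b$. This expectation is continuous in $\theta$ and decreases to zero. By Dini's theorem it does so uniformly on $\Theta$.

The last two terms of (\ref{eq:step}) telescope. For an integer $k\ge1$, Jensen's inequality in $t$ and the bound $G\ge0$ on $[0,1]$ give
\[
\int_0^k\{G(t+1)-G(t)\}\,dt\le\int_k^{k+1}G(t)\,dt\le\E_{Q_\theta}\log(v_{k+1}-v_k)\le\log(2\Gamma).
\]
Take $K'=k^{-1}\int_0^kK_t\,dt$. Since $\mathcal D_P$ is convex, $\mathcal D_P(K')$ is at most the average of (\ref{eq:step}) over $[0,k]$. As $-\log(1-\eta)<2\eta$, the claim holds for a large $k$ that does not depend on $\theta$ or $P$. \qed

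\subsection{Finite Sample Bounds (Proof of Theorem \ref{thm:finite})}

We first remove the logarithmic term in Theorem \ref{thm:trade} by taking products. Consider a model indexed by $\R^p$ that satisfies Assumption \ref{as:cont} on every ball. Suppose that every fiber has a procedure of length $m+1$ with $\MSE\le C_1$ and $\PR\le D$ throughout that fiber.

Take $s$ independent copies of the model, with $sp$ parameters and $sq$ constraints. The product procedures have risks at most $sC_1$ and $sD$. Fix $e\in(0,1)$ and apply Theorem \ref{thm:trade} with $M=1$ and $B^2>sC_1/e$. It gives
\[
sD\ge s(p-q)\log\lambda-\log\big(400(sp)^3/\sqrt e\big).
\]
Divide by $s$, let $s\to\infty$, and then let $e\to0$. We obtain
\begin{equation}\label{eq:exact}
D\ge\tfrac12(p-q)\log(1+1/m).
\end{equation}
Both models below satisfy Assumption \ref{as:cont} with $P_*=P_0$.

For (a), let $r$ be any finite number exceeding the minimax risk. Take $P_\beta=\mathcal N(\mu(\beta),m\sigma^2I_n)$, so that the mean of $m$ observations has the law of $y$. On each fiber there is an estimator $\hat\mu$ with risk at most $r$. Applying a Lipschitz extension of $\mu^{-1}$ to $\hat\mu$ gives an estimator of $\beta$ with uniformly bounded $\MSE$. The predictor $\mathcal N(\hat\mu,m\sigma^2I_n)$ has $\PR\le r/(2m\sigma^2)$. By (\ref{eq:exact}), $r\ge\sigma^2(p-q)\,m\log(1+1/m)$. Let $m\to\infty$.

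For (b), let $\mathcal R_n(F,\infty)<r<\infty$. Take $m=n$ and let $P_\beta$ be the law of $(y_i,X_i)$. On each fiber there is an estimator $\hat\beta$ with risk at most $r$, and hence with $\MSE\le r\|\Sigma^{-1}\|$. Predict $X_{n+1}$ by its true law and $y_{n+1}$ by $\mathcal N(X_{n+1}^T\hat\beta,\sigma^2+r)$. Then
\[
2\,\PR=\log\Big(1+\frac r{\sigma^2}\Big)+\frac{\sigma^2+\E\|\hat\beta-\beta\|_\Sigma^2}{\sigma^2+r}-1\le\log\Big(1+\frac r{\sigma^2}\Big),
\]
and (\ref{eq:exact}) gives the claim. \qed

\subsection{Asymptotic Lower Bound (Proof of Theorem \ref{thm:main}(a))}

Replacing $\beta$ by $\Sigma^{1/2}\beta/\sigma$ preserves both continuity and linearity of the constraints. We therefore take $\Sigma=I_p$ and $\sigma=1$ in the rest of the appendix. The \emph{location model} is $P_\beta=\mathcal N(\beta,I_p)$. Put
\[
\psi(x)=\tfrac12(x-1-\log x).
\]
The next lemma turns a regression estimator into a procedure in the location model.

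\begin{lemma}\label{lem:transfer}
Let Assumptions \ref{as:dim} and \ref{as:rd} hold. For infinitely many $n$, let $\mathcal S_n\subset\Theta$ be a nonempty finite set on which some regression estimator has risk at most $r$. Fix $0<x_0<1/(1+r)$. Then there are $\xi\in[1/(1+r),1]$, a subsequence, and sets $\mathcal A_n\subset\mathcal S_n$ with $|\mathcal A_n|\ge|\mathcal S_n|/n$, for which the following holds.

In the location model with base size $\lceil nx_0\rceil$, take the Bayes procedure of length $\lceil n\xi\rceil$ for the uniform prior on $\mathcal A_n$. If $\beta$ is drawn from that prior, then
\[
\limsup\E\,\MSE(\beta)\le\frac1\xi-1,\qquad \frac{\PR(\beta)}n\le\psi(x_0)-\psi(\xi)+o_{\mathbb P}(1).
\]
\end{lemma}

Suppose that $\mathcal R_n(F_n,B)<r<r_*$ along a subsequence, to which we restrict. Put $a=\kappa/B^2$ and $x_0=1/(1+r_*)$. Equation (\ref{eq:rstar}) says that $(1/x-1)(x+a)=\kappa$ at $x=x_0$. The left side equals $(1-x)(1+a/x)$ and is strictly decreasing on $(0,1]$. Hence
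\[
-2\psi'(x)=\frac1x-1<\frac\kappa{x+a}\qquad\text{for }x_0<x\le1 .
\]
By integration and compactness, there is $\zeta\in(0,1/3)$ such that every $\xi\in[1/(1+r),1]$ satisfies
\begin{equation}\label{eq:gap}
\frac1\xi-1\le(1-3\zeta)\frac\kappa{\xi+a},\qquad
\psi(x_0)-\psi(\xi)\le\frac\kappa2\log\frac{\xi+a}{x_0+a}-3\zeta .
\end{equation}

We will apply Theorem \ref{thm:trade} to the location model with $m=\lceil nx_0\rceil$. To each length $N\in(m,n]$ attach $e_N=an/(N+an)$. Then
\[
e_NB^2=\frac{\kappa}{N/n+a},\qquad\lambda_N^2=\frac{N+an}{m+an}.
\]
Say that a procedure of length $N$ \emph{serves} $\beta$ if
\[
\MSE(\beta)\le(1-\zeta)e_NB^2\qquad\text{and}\qquad\PR(\beta)\le(p-q)\log\lambda_N-\zeta n .
\]

We claim that for all large $n$ and every finite subset of a fiber in $\Theta$, some Bayes procedure serves at least a fraction $\zeta/n$ of that subset. Otherwise, apply Lemma \ref{lem:transfer} to a sequence of counterexamples. By (\ref{eq:gap}) and Markov's inequality, the first condition fails on a fraction at most $(1-3\zeta)/(1-\zeta)+o(1)\le1-2\zeta+o(1)$ of $\mathcal A_n$. The second fails on a fraction $o(1)$. At least $\zeta|\mathcal A_n|$ points are then served, a contradiction.

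Fix a fiber in $\Theta$ and take an $n^{-2}$-net of it, of log-cardinality $O(p\log n)$. Apply the claim repeatedly, each time removing the points just served. After at most $M_0=O(np\log n)$ rounds every point of the net is served, where $M_0$ does not depend on the fiber.

Both risks of a Bayes procedure of length $N\le n$, for a prior on $\Theta$, are $O(n)$-Lipschitz on $\Theta$. Indeed, as a function of the sample mean, the posterior mean $\hat\beta_N$ has Jacobian $N$ times the posterior covariance, of norm at most $NB^2$. Also, the divergence of $P_\beta^{\otimes N}$ from the prior mixture has gradient $N\,\E_\beta(\beta-\hat\beta_N)$, and $\PR$ is a difference of two such divergences. Passing from the net to the fiber therefore changes both risks by $O(1/n)$.

List each length $N\in(m,n]$ exactly $M_0$ times, so that $M\le nM_0$. Since $e_N\ge a/(1+a)$ and $\log p=o(n)$, we have $\log(400Mp^3/\sqrt{e_N})=o(n)$. For large $n$, every fiber thus has $M$ procedures such that each of its points satisfies (\ref{eq:good}) for one of them. This contradicts Theorem \ref{thm:trade}. \qed

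\subsection{From Regression to the Location Model (Proof of Lemma \ref{lem:transfer})}

We interpolate between the two models, in three steps:
\begin{itemize}
\item We choose $\mathcal A_n$ so that the information density concentrates.
\item We show that the limiting mutual information solves a Hamilton--Jacobi equation.
\item We solve the equation and read off $\xi$.
\end{itemize}

Let $\beta$ have a finitely supported prior $\pi$ on $\Theta$. Let $Y_s=s\beta+W_s$, where $W$ is an independent Brownian motion in $\R^p$. For $(t,x)\in[0,2]\times[0,3]$, let $\mathcal G_{t,x}$ be generated by $\lfloor nt\rfloor$ regression observations and $(Y_s)_{s\le nx}$. By sufficiency, $\mathcal G_{0,N/n}$ is equivalent to $N$ observations from the location model.

Write $\hat\beta_{t,x}=\E[\beta\mid\mathcal G_{t,x}]$ and $\ell(t,x)=\|\beta-\hat\beta_{t,x}\|^2\le4B^2$. The normalized log-likelihood ratio of $\beta$ against the prior mixture is
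\[
J(t,x)=-\frac1n\log\int\exp\Big\{\sum_{i\le nt}\big(\epsilon_iX_i^Td-\tfrac12(X_i^Td)^2\big)+W_{nx}^Td-\tfrac{nx}2\|d\|^2\Big\}\pi(d\beta'),
\]
where $d=\beta'-\beta$. By It\^o's formula, for $x<x'$,
\begin{equation}\label{eq:ito}
J(t,x')-J(t,x)=\frac12\int_x^{x'}\ell(t,z)\,dz+\frac1n\int_{nx}^{nx'}(\beta-\hat\beta_{t,s/n})^TdW_s .
\end{equation}
Given $\beta$, the last term has mean zero and variance $O(1/n)$.

\paragraph{Concentration.}
Let $\langle\cdot\rangle$ average $\beta'$ over the posterior without observation $i$. Including that observation changes $nJ$ by
\[
-\log\big\langle\exp\big(\epsilon_iX_i^Td-\tfrac12(X_i^Td)^2\big)\big\rangle .
\]
This is at least $-\epsilon_i^2/2$, and by Jensen's inequality it is at most $\langle\frac12(X_i^Td)^2-\epsilon_iX_i^Td\rangle$. Since $\E(X_i^Td)^4\le C\|d\|^4$ for fixed $d$, its second moment given $\beta$ is bounded. Also $nJ$ is $2B$-Lipschitz in $W_{nx}$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\Var(J\mid\beta)\le C/n$.

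The same bound and (\ref{eq:ito}) show that $J_\beta=\E[J\mid\beta]$ satisfies $J_\beta(0,0)=0$ and
\[
|J_\beta(t,x)-J_\beta(t',x')|\le C(|t-t'|+|x-x'|+1/n).
\]
For fixed $\delta>0$ and large $n$, such functions split into a bounded number of classes of diameter at most $\delta$ in the supremum norm. Take $\pi$ uniform on $\mathcal S_n$ and let $\delta\to0$ slowly. We obtain $\mathcal A_n\subset\mathcal S_n$ with $\pi(\mathcal A_n)\ge1/n$, on which all the $J_\beta$ are uniformly within $o(1)$ of one another.

Now replace $\pi$ by the uniform prior on $\mathcal A_n$. This adds to $nJ$ the log-likelihood ratio of the old mixture against the new one. That quantity is at least $-\log n$, and under the new prior its mean is nonpositive. Its $L^1$ norm is therefore at most $2\log n$. We use the new prior from here on, and we have shown that
\begin{equation}\label{eq:conc}
\sup_{t,x}\E|J(t,x)-f_n(t,x)|\to0,\qquad\text{where } f_n=\E J .
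\end{equation}
Note that $nf_n(t,x)$ is the mutual information between $\beta$ and $\mathcal G_{t,x}$.

\paragraph{The limiting equation.}
Along a subsequence, $f_n$ converges uniformly to a Lipschitz function $f$. By (\ref{eq:ito}), $2\partial_xf_n=\E\ell=:s_n$, which is nonnegative and nonincreasing in $x$. Thus $f$ is nondecreasing and concave in $x$, and $s_n\to s:=2\partial_xf$ wherever this derivative exists. We show that
\begin{equation}\label{eq:hj}
\partial_tf=H(\partial_xf)\quad\text{almost everywhere},\qquad H(z)=\tfrac12\log(1+2z).
\end{equation}

Fix $t$ and interior points $x<x'$ at which $f(t,\cdot)$ is differentiable. The posterior mean is a martingale, so for $z\in[x,x']$,
\[
\E|\ell(t,z)-\ell(t,x)|\le4B\,\E\|\hat\beta_{t,z}-\hat\beta_{t,x}\|\le4B\{s_n(t,x)-s_n(t,x')\}^{1/2}.
\]
By (\ref{eq:ito}) and (\ref{eq:conc}), the average of $\ell(t,\cdot)$ over $[x,x']$ differs from its mean by $o(1)$ in $L^1$. Let $n\to\infty$ and then $x'\downarrow x$. This gives $\ell(t,x)\to s(t,x)$ in $L^1$.

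Let $d_1,d_2$ be conditionally independent copies of $\beta-\hat\beta_{t,x}$ given $\mathcal G_{t,x}$. Along a further subsequence, for almost every $(t,x)$,
\begin{equation}\label{eq:replica}
\|d_1\|^2\to s,\qquad d_1^Td_2\to0,\qquad\|d_1\|_\infty\to0\qquad\text{in probability}.
\end{equation}
The first limit was just proved. For the second, the increment of the posterior mean is the posterior covariance times the innovation of $Y$. Hence
\[
\partial_xs_n=-n\,\E\|\mathrm{Cov}(\beta\mid\mathcal G_{t,x})\|_F^2=-n\,\E(d_1^Td_2)^2,
\]
and the integral of $\E(d_1^Td_2)^2$ over $(t,x)$ is $O(1/n)$. For the third, $nx(\beta-\hat\beta_{t,x})=\E[W_{nx}\mid\mathcal G_{t,x}]-W_{nx}$, so
\[
\E\|d_1\|_\infty\le2\sqrt{2\log(2p)/(nx)}\to0 .
\]

Let $X$ be a fresh covariate vector. By (\ref{eq:replica}) and Lyapunov's central limit theorem, applied conditionally on $(d_1,d_2)$, the pair $(X^Td_1,X^Td_2)$ converges in law to $\mathcal N(0,sI_2)$. We now argue as in \cite{DF}. Let $\nu_n$ be the law of $X^Td_1$ given $X$ and $\mathcal G_{t,x}$, with characteristic function $\hat\nu_n$. Then $\E\hat\nu_n(u)\to\exp(-su^2/2)$ and $\E|\hat\nu_n(u)|^2\to\exp(-su^2)$. So $\nu_n\to\mathcal N(0,s)$ weakly in probability.

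Let $\mathcal I(\nu)$ be the mutual information between a variable with law $\nu$ and its sum with independent standard Gaussian noise. One more regression observation increases $nf_n$ by $\Delta_n(t,x)=\E\,\mathcal I(\nu_n)$. The functional $\mathcal I$ is nonnegative, weakly lower semicontinuous, and at most $\frac12\log(1+\Var\,\nu)$, with equality for Gaussian $\nu$. Fatou's lemma and Jensen's inequality give $\Delta_n\to\frac12\log(1+s)$ almost everywhere. Since
\[
f_n(t,x)=f_n(0,x)+\int_0^{\lfloor nt\rfloor/n}\Delta_n(t',x)\,dt',
\]
bounded convergence proves (\ref{eq:hj}).

\paragraph{Solution of the equation.}
For $z\ge0$ and $\xi>0$, we have $H(z)\le\xi z+\psi(\xi)$, with equality at $\xi=1/(1+2z)$. Let $f^\delta$ be a smooth average of $f$ over shifts in $[0,\delta]^2$. It is nondecreasing and concave in $x$. By (\ref{eq:hj}) and the concavity of $H$, the function
\[
\rho_\delta=H(\partial_xf^\delta)-\partial_tf^\delta
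\]
is nonnegative and tends to zero in $L^1([0,1]\times[0,2])$. Along any path $x(u)$, $0\le u\le1$, starting in $[0,1]$ with speed $\dot x\in(0,1]$,
\begin{equation}\label{eq:path}
\frac d{du}f^\delta(1-u,x(u))\ge\rho_\delta(1-u,x(u))-\psi(\dot x(u)),
\end{equation}
with equality if $\dot x=1/(1+2\partial_xf^\delta)$. Taking constant speeds and letting $\delta\to0$ gives
\begin{equation}\label{eq:hl}
f(1,x)\le\min_{0<\xi\le1}\{f(0,x+\xi)+\psi(\xi)\},\qquad 0\le x\le1 .
\end{equation}

For the reverse inequality, use the paths that give equality in (\ref{eq:path}). Their velocity field is nondecreasing in $x$, so $\partial x(u)/\partial x(0)\ge1$. The integral of $\rho_\delta$ along these paths, averaged over $x(0)\in[0,1]$, is therefore at most $\|\rho_\delta\|_{L^1}$. By convexity, $\int_0^1\psi(\dot x)\,du\ge\psi(x(1)-x(0))$. Letting $\delta\to0$, the integral over $[0,1]$ of the left side of (\ref{eq:hl}) is at least that of the right side. Hence equality holds in (\ref{eq:hl}) for almost every $x$.

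Take such an $x>0$ and a minimizer $\xi_x$. The hypothesis of the lemma gives $s_n(1,\cdot)\le r$. If $\xi_x<1$, then (\ref{eq:hl}) at $x-h$ shows that, for small $h>0$,
\[
\psi(\xi_x)-\psi(\xi_x+h)\le f(1,x)-f(1,x-h)\le rh/2 .
\]
Thus $1/\xi_x-1\le r$, which is also true if $\xi_x=1$. Let $\xi\in[1/(1+r),1]$ be a limit point of $\xi_x$ as $x\downarrow0$. Then $f(1,0)=f(0,\xi)+\psi(\xi)$, and (\ref{eq:hl}) at $x=0$ gives
\begin{equation}\label{eq:min}
f(0,\xi)-f(0,z)\le\psi(z)-\psi(\xi),\qquad0<z\le1 .
\end{equation}

Let $m=\lceil nx_0\rceil$ and $N=\lceil n\xi\rceil$. By the chain rule,
\[
\PR(\beta)/n=\E[J(0,N/n)-J(0,m/n)\mid\beta].
\]
The bound on $\PR$ follows from (\ref{eq:conc}) and (\ref{eq:min}) with $z=x_0$. Finally, for $z<\xi$,
\[
\E\,\MSE(\beta)=s_n(0,N/n)\le2\,\frac{f_n(0,\xi)-f_n(0,z)}{\xi-z}.
\]
Let $n\to\infty$, apply (\ref{eq:min}), and let $z\uparrow\xi$. The resulting bound is $-2\psi'(\xi)=1/\xi-1$. \qed

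\subsection{Risk under Affine Constraints (Proofs of Theorem \ref{thm:main}(b) and Corollary \ref{cor})}

Let $k=p-q$. As in \cite{source}, let the columns of $V\in\R^{p\times k}$ be an orthonormal basis of the null space of $A$. Each feasible vector is $\beta_c+Vu$ with $\|u\|\le B$, where $\beta_c$ is the minimum norm solution of $A\beta=c$. Put $z_i=V^TX_i$ and, for $a>0$,
\[
G=\Big(\frac1n\sum_{i=1}^nz_iz_i^T+aI_k\Big)^{-1}.
\]
The risk of $\tilde\beta_a$ is
\begin{equation}\label{eq:ridge}
a^2u^T(\E G^2)u+n^{-1}\E\,\Tr(G-aG^2).
\end{equation}

Let $G_1$ be defined as $G$ with $z_1$ omitted, and let $g_n=n^{-1}\E\,\Tr\,G$. By the Sherman--Morrison formula,
\[
I_k=a\,\E G+\E\frac{G_1z_1z_1^T}{1+z_1^TG_1z_1/n},\qquad \|\E G-\E G_1\|\le\frac1{na^2},\qquad|\Tr\,G-\Tr\,G_1|\le\frac1a .
\]
Assumption \ref{as:rd} gives $\Var(z_1^TG_1z_1\mid G_1)\le C\|G_1\|_F^2=O(n)$, and the Efron--Stein inequality gives $\Var(\Tr\,G)=O(n)$. So $z_1^TG_1z_1/n-g_n\to0$ in $L^2$. Test the first identity against unit vectors, and use H\"older's inequality with the fourth moment bound. This yields
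\[
\Big\|\Big(a+\frac1{1+g_n}\Big)\E G-I_k\Big\|\to0 .
\]
Taking traces shows that $g_n$ converges to the positive root $g(a)$ of $ag+g/(1+g)=\kappa$. Hence $\|\E G-\kappa^{-1}g(a)I_k\|\to0$.

Quadratic forms of $\E G$ are convex in $a$, so their derivatives also converge, along any sequence of unit vectors. That is, $\|\E G^2+\kappa^{-1}g'(a)I_k\|\to0$. The supremum of (\ref{eq:ridge}) over $\|u\|\le B$ therefore tends to
\[
g(a)+a\,g'(a)(1-aB^2/\kappa).
\]
At $a=\kappa/B^2$ this is $g(a)$, and the equation for $g(a)$ is (\ref{eq:rstar}). Together with part (a), this proves Theorem \ref{thm:main}(b).

For Corollary \ref{cor}, note that $\mathcal R_n(F,\infty)\ge\mathcal R_n(F,B)$ for every finite $B$. By (\ref{eq:rstar}), as $B\to\infty$, $r_*(\kappa,B)$ increases to $\kappa/(1-\kappa)$ if $\kappa<1$ and to infinity otherwise. Theorem \ref{thm:main}(a) gives the lower bound. Under Gaussian design with $\kappa<1$, the risk of CLS is the expected trace of an inverse Wishart matrix, namely $k/(n-k-1)$, which tends to $\kappa/(1-\kappa)$. \qed

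\end{document}
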